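# Strong Admissibility for Abstract Dialectical Frameworks Needs Linearly Many Rounds of Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

One application of the characteristic operator of an abstract dialectical framework (ADF) decides whether an interpretation is admissible. Strong admissibility is decided by iterating the operator, up to $n$ times for $n$ arguments. We show that this iteration can hardly be shortened by algorithms that access the ADF only through the operator. For fixed $c$, a randomised algorithm with $n^c$ parallel applications per round needs at least $(1-o(1))\,n/(\lfloor 2c\rfloor+1)$ rounds. Thus, for $c<1/2$, parallelism saves only $o(n)$ rounds. We determine the number of rounds up to a constant factor for all budgets up to $2^{\Omega(n)}$ applications per round. The lower bounds are unconditional, and they also apply to the top element and to infima in the lattice of strongly admissible interpretations. Further, we show that agents who know their own acceptance conditions and exchange messages of $M$ bits, with $n^3\le M\le 2^n$, settle grounded acceptance in $\Theta(n/\log M)$ rounds in the worst case.

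**Keywords:** Abstract dialectical frameworks, strong admissibility, least fixed points, lower bounds

## 1 Introduction

Dung's argumentation frameworks (AFs) [1] describe a debate by its arguments and the attacks between them. Abstract dialectical frameworks (ADFs) [2, 3] give each argument an arbitrary propositional acceptance condition instead. Their semantics are defined through the characteristic operator $\Gamma_D$, which reports the truth values that are forced by a given three-valued interpretation.

Admissibility allows truth values to justify one another in a circle, whereas *strong* admissibility does not. The latter notion goes back to Baroni and Giacomin [4] and was developed for AFs by Caminada and Dunne [5]. Keshavarzi Zafarghandi, Verbrugge and Verheij [6] extended it to ADFs. They proved that the strongly admissible interpretations form a lattice whose top is the grounded interpretation. They also proved that each of them lies below a member of the sequence $v_0,v_1,\dots$ obtained by iterating $\Gamma_D$ from the trivial interpretation. Their motivation is that one strongly admissible interpretation is enough to show that an argument is in the grounded interpretation, and they ask about shortest discussions for this purpose.

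This raises the question whether the lattice can be climbed in fewer steps than the sequence $v_0,v_1,\dots$ takes. We allow an algorithm to apply $\Gamma_D$ to $Q$ interpretations of its choice in each round, and we give it no other access to the ADF. For an AF with $n$ arguments, $\lceil n/Q\rceil$ rounds are then enough.

Earlier work does not answer the question for ADFs. Verifying admissibility and verifying strong admissibility are both coNP-complete [7, 8], so this classification does not separate them. The P-completeness of grounded reasoning in AFs [9] gives conditional evidence of sequentiality, in a different model. Query lower bounds for fixed points of monotone maps were studied in [10]. The closest result is that of Brânzei, Phillips and Recker [11]: finding a fixed point of a monotone map on $\{0,1\}^n$ takes $\Theta(n)$ queries. This yields $\Omega(n/Q)$ rounds, which says nothing once $Q\ge n$. For the different problem of submodular minimisation, Chakrabarty, Graur, Jiang and Sidford [12] proved a bound of $\Omega(n/\log n)$ rounds for polynomial $Q$. Their construction spends $\Theta(\log n)$ elements on each round. A linear bound can afford only a constant number.

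We obtain a linear bound, and we delimit it in three ways.

- **Parallel queries.** For fixed $c$ and $Q\le n^c$, verifying strong admissibility takes at least $(1-o(1))\,n/(\lfloor 2c\rfloor+1)$ rounds, and so does deciding grounded acceptance (Theorem 3.8). For $c<1/2$ the leading constant is optimal. In general, with $\lambda=\ln(2nQ)\le 2^{-12}n$, the number of rounds is $\Theta\big(\frac n\lambda\ln\frac n\lambda\big)$ (Theorem 3.10).
- **Depth.** Suppose that the sequence $v_0,v_1,\dots$ is promised to stabilise within $\Delta$ steps. If $Q\le n^c$ and $2\le\Delta\le\gamma_c n$, for a constant $\gamma_c>0$, then grounded acceptance takes exactly $\Delta$ rounds (Theorem 3.9). Not even one round can be saved.
- **Discussions.** Agents who know their acceptance conditions can volunteer reasons instead of answering queries. With messages of $M$ bits, $n^3\le M\le2^n$, they need $\Theta(n/\log M)$ rounds (Theorem 3.14).

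The outline of our main proof, in which a random partition is uncovered part by part, is due to Karp, Upfal and Wigderson [13], who also use increasing size thresholds. It is followed in [12] as well. The new ingredient is a sequence of hidden traps. They confine every informative query to about $\sqrt n$ new arguments, while the grounded interpretation grows to almost all arguments without touching a trap.

Section 2 recalls the background. Section 3 contains the model, the construction and the bounds. Section 4 lists some remaining questions.

## 2 Formal Preliminaries

### 2.1 Abstract Dialectical Frameworks

**Definition 2.1** [2, 3]. An ADF $D=(A,L,C)$ consists of a finite set $A$ of arguments, a set $L\subseteq A\times A$ of links, and a family $C=\{\varphi_a\}_{a\in A}$. Here $\varphi_a$ is a propositional formula over the *parents* of $a$, which are the arguments $b$ with $(b,a)\in L$.

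Throughout, $n=|A|$. A link $(b,a)$ is *supporting* if $\varphi_a$ is non-decreasing in $b$, and *attacking* if it is non-increasing in $b$. An AF is an ADF in which each $\varphi_a$ is the conjunction of the negated parents of $a$.

We write an *interpretation* as a consistent set of literals. It contains $a$ if $a$ is true, $\neg a$ if $a$ is false, and neither if $a$ is undecided. The information ordering is then inclusion. In particular, every $X\subseteq A$ is an interpretation, and $A$ itself makes all arguments true.

**Definition 2.2.** The interpretation $\Gamma_D(v)$ contains $a$ if $\varphi_a$ holds in all two-valued extensions of $v$, and $\neg a$ if it holds in none. An interpretation $v$ is *admissible* if $v\subseteq\Gamma_D(v)$. The *grounded* interpretation $\mathit{grd}(D)$ is the least fixed point of $\Gamma_D$.

The operator $\Gamma_D$ is monotone. Let $v_0=\emptyset$ and $v_{j+1}=\Gamma_D(v_j)$. We call the least $j$ with $v_j=\mathit{grd}(D)$ the *depth* of $D$. It is at most $n$.

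### 2.2 Strongly Admissible Interpretations

Definition 2.3 states Definitions 3.1 and 3.2 of [6], with the recursion unfolded into a tree.

**Definition 2.3.** A *justification tree* in $v$ is a finite rooted tree, labelled by literals of $v$, such that:

- no argument occurs twice on a branch;
- if a node has label $\ell$ and its children have the set of labels $u$, then $u$ mentions only parents of the argument of $\ell$, and $\ell\in\Gamma_D(u)$.

The interpretation $v$ is *strongly admissible* if each of its literals labels the root of a justification tree in $v$.

A *derivation* of $v$ is an enumeration $\ell_1,\dots,\ell_k$ of $v$ with $\ell_j\in\Gamma_D(\{\ell_1,\dots,\ell_{j-1}\})$ for all $j$. Lemma 2.4 is a routine reformulation; compare the min-max numberings of [5].

**Lemma 2.4.** *An interpretation is strongly admissible if and only if it has a derivation.*

*Proof.* Given a derivation, take as children of $\ell_j$ the earlier literals that concern parents of its argument, and continue recursively. Conversely, sort the literals by the least height of a justification tree for them. The children of the root in a tree of least height come earlier in this order. By monotonicity of $\Gamma_D$, the order is a derivation. ∎

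The strongly admissible interpretations are closed under union, and they form a lattice with top element $\mathit{grd}(D)$ [6, Lemma 3.16 and Theorem 3.21]. Hence every set $\Lambda$ of literals contains a greatest strongly admissible interpretation, which we denote by $\mathit{core}_D(\Lambda)$. The supremum of $u$ and $v$ in the lattice is $u\cup v$, and their infimum is $\mathit{core}_D(u\cap v)$.

## 3 The Round Complexity of Strong Admissibility for ADFs

We begin with the model and the problems to be solved in it.

**Definition 3.1.** A *$Q$-parallel algorithm with $r$ rounds* knows $A$ but not $D$. In each of at most $r$ rounds it chooses at most $Q$ interpretations, depending on earlier answers and on random bits, and receives their images under $\Gamma_D$. Its computation is unrestricted. It *solves* a problem if, on every instance, its output is correct with probability at least $2/3$. We consider three problems:

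- **Ver**: decide whether a given interpretation is strongly admissible;
- **Cred**: decide whether a given argument is true in some strongly admissible interpretation, or equivalently in $\mathit{grd}(D)$;
- **Grd**: output $\mathit{grd}(D)$.

Example 3.2 shows that large depth does not by itself force many rounds.

**Example 3.2.** If $D$ is an AF, then $\neg a\in\Gamma_D(\{b\})$ exactly when $b$ attacks $a$. Thus $\lceil n/Q\rceil$ rounds reveal the whole AF.

Next, let $e_1,\dots,e_n$ be an unknown ordering of $A$, and let $\varphi_{e_j}=e_1\wedge\dots\wedge e_{j-1}$. This ADF has depth $n$. However, $\Gamma_D(A\setminus\{e_j\})=\{e_1,\dots,e_j\}$, so one round of $n$ queries reveals the ordering.

For arbitrary ADFs, one can save rounds by trying all short continuations of a derivation. Lemma 3.3 records what this achieves.

**Lemma 3.3.** *If $k\ge1$ and $\sum_{j<k}\binom{2n}{j}\le Q$, then a deterministic $Q$-parallel algorithm computes $\mathit{core}_D(\Lambda)$, for given $\Lambda$, in $\lceil n/k\rceil$ rounds. The same number of rounds suffices for Ver, Cred and Grd.*

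*Proof.* Start with $u=\emptyset$, and repeatedly add to $u$ one literal of $(\Gamma_D(u)\cap\Lambda)\setminus u$. This builds a derivation, so $u\subseteq\mathit{core}_D(\Lambda)$ throughout. As long as the inclusion is strict, a step is possible: take the first literal outside $u$ in a derivation of $\mathit{core}_D(\Lambda)$. Thus at most $n$ steps reach $\mathit{core}_D(\Lambda)$.

In one round we query all interpretations $u\cup T$ with $|T|<k$. The answers suffice to carry out the next $k$ steps.

Finally, $v$ is strongly admissible exactly when $\mathit{core}_D(v)=v$, and $\mathit{grd}(D)$ is the core of the set of all literals. ∎

### 3.1 Random Traps Hide the Strongly Admissible Interpretations

Our hard ADFs are built from monotone maps $f:2^A\to2^A$. Let $D_f$ be the ADF with $L=A\times A$ in which $\varphi_a$ holds, in the two-valued interpretation with set of true arguments $X$, exactly when $a\in f(X)$. All its links are supporting.

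**Lemma 3.4.** *A query to $\Gamma_{D_f}$ can be answered by two simultaneous evaluations of $f$. If $f(A)=A$, then $v_j=f^j(\emptyset)$ for all $j$.*

*Proof.* Let $X$ be the set of arguments that are true in $v$, and let $Y$ be the set of those that are not false in $v$. By monotonicity,
$$\Gamma_{D_f}(v)=f(X)\cup\{\neg a: a\notin f(Y)\}.$$
If $f(A)=A$, it follows that $\Gamma_{D_f}(X)=f(X)$ for all $X\subseteq A$. ∎

The ordering in Example 3.2 was revealed by large queries, so we would like $f$ to return the uninformative answer $A$ on large sets. A fixed size threshold does not give a linear bound. A threshold of $o(n)$ ends the iteration after $o(n)$ steps. A threshold of $\Omega(n)$ lets polynomially many random queries cover the next $\Omega(\log n)$ arguments. Definition 3.5 therefore uses many thresholds, each of which applies only to sets that meet a hidden trap.

**Definition 3.5.** Let $m,w,s,z$ be positive integers, and put
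$$h=\lceil mw/s\rceil,\qquad N=n-1-mw-hz .$$
Assume $N\ge4s$, and put $p=2s/N\le 1/2$. Fix $a^*\in A$. Choose, uniformly at random, pairwise disjoint subsets of $A\setminus\{a^*\}$:

- *layers* $B_1,\dots,B_m$, each of size $w$;
- *traps* $Z_1,\dots,Z_h$, each of size $z$.

Let $P_j=B_1\cup\dots\cup B_j$, with $P_0=\emptyset$. For $X\subseteq A$, let $\pi(X)$ be the largest $j\le m$ with $P_j\subseteq X$. We call $X$ *trapped* if, for some $i\in\{1,\dots,h\}$,
$$|X|\ge(i+1)s\quad\text{and}\quad X\cap Z_i\neq\emptyset .$$
For $\beta\in\{0,1\}$, define
$$f_\beta(X)=\begin{cases}A&\text{if $X$ is trapped, or if $\beta=1$ and $P_m\subseteq X$,}\\ P_{\min(\pi(X)+1,\,m)}&\text{otherwise.}\end{cases}$$

The first case is preserved under supersets, and $\pi$ is non-decreasing. Hence $f_\beta$ is monotone, and we may put $D_\beta=D_{f_\beta}$. Lemma 3.6 shows that each of our three problems separates $D_0$ from $D_1$.

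**Lemma 3.6.** *For every choice of layers and traps, the following hold.*

- *$D_0$ has depth $m$ and $\mathit{grd}(D_0)=P_m$, whereas $D_1$ has depth $m+1$ and $\mathit{grd}(D_1)=A$.*
- *The interpretation $A$ is admissible in both ADFs. It is strongly admissible only in $D_1$, and $a^*$ belongs to the grounded interpretation only in $D_1$.*
- *The acceptance conditions can be written as negation-free formulas of size polynomial in $n$.*

*Proof.* The set $A$ is trapped, since $n\ge2s$. Thus $f_\beta(A)=A$, and $A$ is admissible. No $P_j$ meets a trap. By Lemma 3.4, $v_j=P_j$ for $j\le m$. Further, $f_0(P_m)=P_m$ and $f_1(P_m)=A$. This proves the first item. The second follows because $a^*\notin P_m$, and because a two-valued interpretation is strongly admissible exactly when it is the grounded one.

For the third item, $\varphi_a$ is the disjunction of the condition of being trapped, of $\bigwedge P_m$ if $\beta=1$, and of $\bigwedge P_{j-1}$ if $a\in B_j$. Size thresholds have negation-free formulas of polynomial size [14]. ∎

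Lemma 3.7 is the central step. It bounds the probability that an algorithm notices any difference between the two maps.

**Lemma 3.7.** *Let $r,d$ be positive integers with $rd\le m$, and put*
$$\varepsilon=2Qr\,e^{-sz/n}+\frac{4Qr\,p^{wd}}{m-rd+1}.$$
*Consider a deterministic algorithm that evaluates a map on at most $2Q$ sets in each of $r$ rounds. With probability at least $1-\varepsilon$ over the layers and traps, it receives the same answers from $f_0$ as from $f_1$.*

*Consequently, if $\varepsilon<1/3$, then no $Q$-parallel algorithm with $r$ rounds solves Ver, Cred or Grd on the ADFs of Definition 3.5.*

*Proof.* We run the algorithm against a simulator that exposes the random sets gradually. We then show that the simulated answers are probably correct for both maps.

*The simulator.* The simulator has a state $j$, which is initially $0$. It performs a round only if $j<m$. Put $i(j)=\lfloor jw/s\rfloor+1$. For $j<m$ and $i=i(j)$ we have
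$$1\le i\le h,\qquad (i-1)s\le|P_j|<is. \tag{1}$$
At the start of a round in state $j$, the exposed sets are exactly $B_1,\dots,B_j$ and $Z_1,\dots,Z_{i-1}$. Call a query $X$ of this round *small* if $|X|<(i+1)s$, and *large* otherwise. The simulator proceeds as follows.

1. It exposes $B_{j+1},B_{j+2},\dots$ one at a time. It stops at the first index $j'>j$ such that no small query contains $P_{j'}$. If there is no such index up to $m$, it puts $j'=m+1$.
2. It answers each large query with $A$, and each small query $X$ with $f_0(X)$.
3. It moves to state $j'$. If $j'<m$, it exposes the remaining traps of index less than $i(j')$.

The answers depend only on exposed sets. Indeed, a small query $X$ can be trapped only through a trap of index less than $i$. Further, $\pi(X)<j'$, so both $\pi(X)$ and $P_{\min(\pi(X)+1,m)}$ are determined by exposed layers. The decision which set to expose next also depends only on sets that are already exposed.

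Now condition on the history of the simulation up to the start of a round. Then the queries of that round are fixed. Let $U$ consist of the arguments other than $a^*$ that lie in no exposed set. The unexposed layers and traps are uniformly random disjoint subsets of $U$ of the prescribed sizes, and $N\le|U|\le n$.

*Large queries are trapped.* Let $X$ be large. If $X$ meets one of $Z_1,\dots,Z_{i-1}$, then it is trapped. Otherwise, (1) gives $|X\setminus P_j|\ge s+1$, so $|X\cap U|\ge s$. Then $X$ is trapped unless it misses $Z_i$, and this has probability at most
$$(1-s/|U|)^z\le e^{-sz/n}.$$
Let $E_1$ be the event that some large query in a performed round is not trapped. By the union bound,
$$\Pr[E_1]\le2Qr\,e^{-sz/n}. \tag{2}$$

*Small queries make little progress.* Let $G_t$ be the increase of the state in round $t$, with $G_t=0$ if that round is not performed. Let $k\ge1$. If a round starts in state $j$ and $G_t>k$, then $j+k\le m$ and some small query contains $P_{j+k}$.

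By (1), a small query that contains $P_j$ has fewer than $2s$ further elements. The set $P_{j+k}\setminus P_j$ is a uniformly random subset of $U$ of size $wk$. It lies among those elements with probability at most $(2s/|U|)^{wk}\le p^{wk}$. Therefore $\Pr[G_t>k]\le2Qp^{wk}$. Since $p\le1/2$,
$$\mathbb E\big[\max(G_t-d,0)\big]=\sum_{k\ge d}\Pr[G_t>k]\le4Qp^{wd}.$$
Let $E_2$ be the event that $\sum_{t=1}^r\max(G_t-d,0)\ge m-rd+1$. By Markov's inequality,
$$\Pr[E_2]\le\frac{4Qr\,p^{wd}}{m-rd+1}. \tag{3}$$

*The simulated answers are correct.* Suppose that neither $E_1$ nor $E_2$ occurs. The state after $t$ rounds is at most $td+m-rd$. This is less than $m$ for $t<r$, and at most $m$ for $t=r$. Thus all $r$ rounds are performed, and no small query contains $P_m$. Hence $f_0$ and $f_1$ agree on all small queries. All large queries are trapped, so both maps send them to $A$.

By induction on the rounds, the runs on $f_0$ and on $f_1$ both coincide with the simulated run. Together with (2) and (3), this proves the first claim.

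*The consequence.* Take a $Q$-parallel algorithm for one of the three problems. Give it the input $A$ in the case of Ver, and $a^*$ in the case of Cred. By Lemma 3.6, a correct output determines $\beta$. By Lemma 3.4, the first claim applies for each value of the random bits of the algorithm. If $\beta$ is also chosen uniformly, the output is therefore correct with probability at most $(1+\varepsilon)/2<2/3$. So there is an instance on which the success probability is less than $2/3$. ∎

### 3.2 Parallel Queries Hardly Shorten the Iteration

We apply Lemma 3.7 with two choices of parameters. In Theorem 3.8, the layers are single arguments and the traps occupy a vanishing fraction of $A$.

**Theorem 3.8.** *Fix $c\ge0$. For all sufficiently large $n$ and all $Q\le n^c$, every $Q$-parallel algorithm for Ver, Cred or Grd has at least*
$$\Big(1-\frac3{\ln n}\Big)\frac{n}{\lfloor2c\rfloor+1}$$
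*rounds. This holds even for ADFs with negation-free acceptance conditions of polynomial size. For $c<1/2$, the optimal number of rounds is $(1-o(1))\,n$.*

*Proof.* Take
$$w=1,\qquad m=\lfloor n-n/\ln n\rfloor,\qquad s=\lceil\sqrt n\,\ln^2n\rceil,\qquad z=\lceil\sqrt n\,\rceil .$$
Then $hz=O(n/\ln^2n)$. For large $n$ we obtain $N\ge n/(2\ln n)\ge4s$ and $p=O(\ln^3n/\sqrt n)$.

Put $d=\lfloor2c\rfloor+1$ and $r=\lfloor(m-n/\ln n)/d\rfloor$. Then $r\le n$ and $m-rd\ge n/\ln n$. Hence
$$\varepsilon\le2n^{c+1}e^{-\ln^2n}+4n^cp^d\ln n=o(1)+O\big(n^{c-d/2}\ln^{3d+1}n\big).$$
This tends to $0$, because $d>2c$. By Lemma 3.7, at least $r+1$ rounds are needed, and $r+1\ge(n-2n/\ln n-1)/d$. This gives the stated bound. The last claim follows because $n$ rounds always suffice, by Lemma 3.3 with $k=1$. ∎

For comparison, if $c>0$, $Q=\lfloor n^c\rfloor$ and $n$ is large, then Lemma 3.3 applies with $k=\lceil c\rceil$. The two bounds differ by a factor of at most $3+o(1)$, and at most $2+o(1)$ if $c$ is not an integer.

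For the second choice of parameters, $Q\ge1$ need not be polynomial. We write
$$\lambda=\ln(2nQ),\qquad\kappa=\frac{\lambda}{\ln(n/\lambda)} .$$
If $\lambda\le2^{-12}n$, then $n\ge2^{12}$ and $1\le\kappa\le\lambda$. For $Q\le n^c$ with fixed $c$, we have $\kappa\le c+1+o(1)$. Theorem 3.9 shows that layers of about $4\kappa$ arguments prevent any saving at all.

**Theorem 3.9.** *Let $\lambda\le2^{-12}n$, and let $\Delta$ be an integer with $2\le\Delta\le1+n/(8\lceil4\kappa\rceil)$. On ADFs of depth at most $\Delta$, the optimal number of rounds of a $Q$-parallel algorithm is exactly $\Delta$. This holds for Cred, for Grd, and for Ver restricted to two-valued interpretations.*

*Proof.* In $\Delta$ rounds one computes $v_\Delta=\mathit{grd}(D)$, which answers all three problems.

For the lower bound, take
$$m=\Delta-1,\qquad w=\lceil4\kappa\rceil\ge4,\qquad s=z=\lceil\sqrt{\lambda n}\,\rceil .$$
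Then $mw\le n/8$, $s\le2\sqrt{\lambda n}\le n/32$, and $hz\le mw+s$. It follows that $N\ge n/2\ge4s$. Since $(\lambda/n)^{1/4}\le1/8$,
$$p\le8\sqrt{\lambda/n}\le(\lambda/n)^{1/4},\qquad\text{so}\qquad p^w\le(\lambda/n)^{\kappa}=e^{-\lambda}.$$
Further, $e^{-sz/n}\le e^{-\lambda}$. With $d=1$ and $r=m$, we get
$$\varepsilon\le6Qm\,e^{-\lambda}=3m/n\le3/32 .$$
By Lemma 3.7, $\Delta-1$ rounds do not suffice. By Lemma 3.6, the ADFs involved have depth at most $\Delta$. ∎

We can now conclude that the exhaustive search of Lemma 3.3 is optimal up to a constant factor, even for exponentially many queries per round.

**Theorem 3.10.** *Let $\lambda\le2^{-12}n$. For each of Ver, Cred and Grd, the optimal number $R$ of rounds of a $Q$-parallel algorithm satisfies*
$$\frac{n}{40\kappa}\le R\le\Big\lceil\frac{4n}{\kappa}\Big\rceil .$$

*Proof.* We have $\lceil4\kappa\rceil\le5\kappa$ and $n/(40\kappa)\ge1$. The lower bound follows from Theorem 3.9 with the largest permitted $\Delta$.

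For the upper bound, put $x=\kappa/4$ and $k=\lfloor x\rfloor+1$. It suffices to check the hypothesis of Lemma 3.3. This is trivial if $x<1$, so assume $x\ge1$, that is, $\lambda\ge4\ln(n/\lambda)$.

We first show that $\lambda\ge2\ln(2n)$. Otherwise $\lambda<2\ln(2n)\le\sqrt{n/2}$, and then $\lambda\ge4\ln\sqrt{2n}=2\ln(2n)$, a contradiction. Thus $Q=e^\lambda/(2n)\ge e^{\lambda/2}$.

Now put $y=n/\lambda\ge2^{12}$. Then $2en/x=8ey\ln y\le y^2$, and hence
$$\sum_{j\le x}\binom{2n}{j}\le(2en/x)^x\le y^{2x}=e^{\lambda/2}\le Q .\qquad∎$$

Lemma 3.7 concerns only the maps $f_\beta$. So these lower bounds also hold for computing the least fixed point of a monotone map on $2^A$ by parallel evaluations.

The supremum of two strongly admissible interpretations is found without any query. Corollary 3.11 shows that their infimum is hard to find, even when the top of the lattice is known. It also shows that supporting links are not essential.

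**Corollary 3.11.** *Under the hypotheses of Theorems 3.8 and 3.10, respectively, their lower bounds also hold for the following tasks:*

- *solving Ver, or computing the infimum of two given strongly admissible interpretations, in ADFs with $n+2$ arguments and depth $2$ whose grounded interpretation makes every argument true;*
- *solving Ver, Cred or Grd in ADFs with $2n$ arguments in which every link is attacking.*

*Proof.* For the first item, add to $D_\beta$ two arguments $x,y$ with acceptance condition $\top$. For each $a\in A$, replace $\varphi_a$ by $\varphi_a\vee x\vee y$. Two applications of the operator make every argument true. The interpretations $A\cup\{x\}$ and $A\cup\{y\}$ have derivations that start with $x$ and $y$, respectively. The derivations within $A$ are the same as in $D_\beta$. Thus the infimum of the two interpretations is $\mathit{grd}(D_\beta)$, and $A$ is strongly admissible exactly when $\beta=1$.

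For the second item, add for each $b\in A$ an argument $b'$ with acceptance condition $\neg b$. In the original conditions, replace every $b$ by $\neg b'$. All links are now attacking. Since $f_\beta(A)=A$, induction shows that the iteration never makes an original argument false or a new argument true. The grounded interpretation is therefore $\mathit{grd}(D_\beta)\cup\{\neg b':b\in\mathit{grd}(D_\beta)\}$. For Ver, use the input $A\cup\{\neg b':b\in A\}$.

In both cases a correct output determines $\beta$, and a query is answered by two evaluations of $f_\beta$, as in Lemma 3.4. Hence Lemma 3.7 applies with the same parameters. ∎

### 3.3 Volunteered Reasons Shorten a Discussion

The bounds above apply when the holders of the acceptance conditions merely evaluate them on request. We now let them decide what to say.

**Definition 3.12.** In a *discussion*, the arguments are publicly divided among agents. Each agent knows the acceptance conditions of its own arguments only, and has unlimited computing power. In each round, all agents simultaneously broadcast a message of at most $M$ bits. The discussion *solves* Cred if at the end each agent gives the correct answer with probability at least $2/3$.

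A *reason* is a pair $(u,\ell)$ with $\ell\in\Gamma_D(u)$. It belongs to the agent who holds the argument of $\ell$. An interpretation $v$ *violates* it if $u\subseteq v$ and $\ell\notin v$.

In Lemma 3.13 the agents announce the reasons that eliminate the most potential counterexamples. The idea is that of the halving algorithm [15], combined with the existence of a small set of decisive constraints, as in Clarkson's algorithm [16].

**Lemma 3.13.** *Let $q>n$ be an integer. If every agent may announce $q$ reasons per round, then Cred is solved deterministically in $\lfloor n\ln3/\ln(q/n)\rfloor+1$ rounds. If the answer is positive, the announced reasons yield a derivation of a strongly admissible interpretation in which the given argument is true.*

*Proof.* Let $a$ be the given argument. Let $\mathcal X_t$ be the set of interpretations that do not contain the literal $a$ and violate no reason announced in the first $t$ rounds. All agents know this set, and $|\mathcal X_0|\le3^n$.

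In round $t$, each agent selects $q$ of its reasons greedily, with repetitions allowed. Each selection is violated by as many members of $\mathcal X_{t-1}$ as possible, counting only those that violate none of the agent's earlier selections. These numbers are non-increasing and add up to at most $|\mathcal X_{t-1}|$. So the last one is at most $|\mathcal X_{t-1}|/q$. By the greedy choice, *every* reason of every agent is then violated by at most $|\mathcal X_{t-1}|/q$ members of $\mathcal X_t$.

Suppose that $a\in\mathit{grd}(D)$, and let $\ell_1,\dots,\ell_k$ be a derivation of $\mathit{grd}(D)$. Each member of $\mathcal X_t$ lacks some $\ell_j$. For the least such $j$, it violates the reason $(\{\ell_1,\dots,\ell_{j-1}\},\ell_j)$. There are at most $n$ reasons of this form, so
$$|\mathcal X_t|\le(n/q)\,|\mathcal X_{t-1}| .$$
Thus $\mathcal X_t$ is empty after the stated number of rounds.

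If $a\notin\mathit{grd}(D)$, then $\mathit{grd}(D)$ belongs to every $\mathcal X_t$, since it violates no reason. The agents therefore answer positively exactly when the final set is empty.

Finally, start from $\emptyset$ and add the conclusion of a violated announced reason as long as there is one. This builds a derivation of an interpretation that violates no announced reason. If the final set is empty, this interpretation contains $a$. ∎

For the matching lower bound we use *pointer chasing*. Alice holds a map $g_A$ and Bob a map $g_B$, both from $\{1,\dots,K\}$ to itself. Put $x_0=1$. Put $x_j=g_A(x_{j-1})$ for odd $j$, and $x_j=g_B(x_{j-1})$ for even $j>0$. Yehudayoff [17], improving on Nisan and Wigderson [18], proved the following. A randomised protocol that computes the parity of $x_k$ with error at most $1/3$, using $k$ alternating messages of which Bob sends the first, communicates at least $\Omega(K/k)-O(k\log K)$ bits.

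**Theorem 3.14.** *Let $n$ be sufficiently large and $n^3\le M\le2^n$. In the worst case, the optimal number of rounds of a discussion for Cred is $\Theta(n/\log M)$. The upper bound is deterministic and holds for any number of agents. The lower bound holds already for two agents and acyclic ADFs.*

*Proof.* A reason can be written with $4n$ bits. Put $q=\lfloor M/(4n)\rfloor$. For large $n$ we have $q/n\ge M^{1/4}$, so Lemma 3.13 gives the upper bound.

For the lower bound, put $b=\lceil4\log_2M\rceil$, $K=2^b$ and $k=\lfloor(n-1)/b\rfloor$. At least one round is always needed, since only one agent knows the condition of the given argument. So we may assume $k\ge1$.

Take $k$ blocks of $b$ arguments, and read the truth values in a block as an element of $\{1,\dots,K\}$. The conditions of the first block are the constants that encode $g_A(1)$. For $j>1$, the conditions of block $j$ apply $g_A$ to block $j-1$ if $j$ is odd, and $g_B$ if $j$ is even. Alice holds the odd blocks and Bob the even ones. One further argument $a$ tests the parity of block $k$, and all remaining arguments have condition $\bot$. Alice holds these as well. By induction, block $j$ encodes $x_j$ in the grounded interpretation. Thus Cred for $a$ determines the parity of $x_k$.

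A discussion with $r$ rounds can be simulated by $2r+1$ alternating messages, of which Bob sends the first and the last carries the answer. If $2r+1\le k$, this solves pointer chasing with at most $kM\le M^2$ bits. However, $K/k\ge M^3$ and $k\log_2K\le n$, which contradicts the cited bound for large $n$. Hence $r\ge k/2=\Omega(n/\log M)$. ∎

## 4 Conclusion

We have shown that, with access to the characteristic operator only, polynomially many parallel queries shorten the iteration of [6] by at most a constant factor in the worst case. With $n^c$ queries per round and $c<1/2$, they save only $o(n)$ rounds. This separates strong admissibility from admissibility, which is verified by one query. It also separates ADFs from AFs, for which $n$ queries in a single round suffice. Agents who volunteer reasons in messages of polynomial length, at least $n^3$, gain a factor $\Theta(\log n)$ and no more.

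Several questions remain. For $Q=n^c$ with $c\ge1/2$, we have not determined the leading constant. In particular, we do not know whether $n^{0.6}$ queries per round can save a constant fraction of the rounds.

Further, the selection of reasons in Lemma 3.13 uses unrestricted computation. It is open whether the same saving can be achieved efficiently for natural classes of ADFs.

Finally, Theorem 3.14 concerns arbitrary discussions with long messages. It does not determine the length of plays in the particular grounded discussion game of [19], and the corresponding trade-off for short messages is left for future work.
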